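\documentclass[11pt,fleqn]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem{prob}{Problem}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\title{Inverse Linear Quadratic Tracking with Process Noise Is NP-Hard\\ One Trajectory Short of Persistent Excitation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inverse optimal control for finite-horizon linear quadratic tracking, with process noise and an unknown target state, reduces to linear equations under persistent excitation. In state dimension $n$ this takes $n+1$ trajectories. This paper shows that with $n$ trajectories, linearly independent at every time, it is NP-hard to decide whether any cost explains the data, already for a single-input orthogonal plant. Unless $\mathrm{NP}=\mathrm{RP}$, the target cannot be approximated in polynomial time even when it is unique. For persistently exciting data with Gaussian observation noise, the known error bound is linear in a condition number. Up to powers of the dimension, the size of the states and a stability constant, a nonconvex estimator avoids this factor on the same plant, whereas no polynomial-time estimator can lower its exponent unless $\mathrm{NP}=\mathrm{RP}$. With a bounded loss of rank, the consistent costs can form any compact real algebraic set defined over the rationals, and the problem is complete for the existential theory of the reals. All lower bounds are worst-case over the realized process noise. For a single input and $n$ trajectories, a polynomial-time algorithm is given under a rank condition that holds for almost every realization.
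\end{abstract}

\section{Introduction}
Inverse optimal control (IOC), which goes back to Kalman \cite{kalman}, recovers a cost function from observed optimal behavior. Its linear quadratic case is usually regarded as computationally easy. Over an infinite horizon, the weights that explain a given gain are described by linear matrix inequalities \cite{boyd}. Over a finite horizon without process noise, the maximum principle gives conditions that are linear in the weights once the trajectories are known \cite{zuh,yu}.

Process noise changes the situation. An observed trajectory no longer solves an open-loop problem, and only shows the value of each feedback law at one state. Existing methods therefore assume rich data. The convex estimators in \cite{zrjlh,zr} assume that the initial states excite all directions, and the gain-based method in \cite{qu} assumes full-rank state data. Li, Yu, Fang and Chen \cite{li} treat linear quadratic tracking (LQT) with an unknown target state. They require the observed states to span $\mathbb{R}^n$ affinely at every time, so at least $n+1$ trajectories are needed. The weights and the target are then found from a linear system with coefficient matrix $\Omega$. For $T$ groups of noisy observations, their error bound is proportional to $\cond(\Omega)T^{-1/2}$.

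Both the rank condition and the factor $\cond(\Omega)$ might be artifacts of the linear formulation. Over a long horizon, $n$ trajectories supply many more equations than there are unknowns. This paper shows that, in the worst case, polynomial-time algorithms can dispense with neither.

Recent work studies conditioning in continuous time \cite{yuni} and identifiability from receding-horizon data \cite{jin}, where bilinear consistency equations are solved by homotopy continuation. The author knows of no earlier computational lower bound for the problem in \cite{li}. Hardness is known for controller synthesis \cite{bt,liu} and, closer in spirit, for inverse combinatorial optimization from a partial solution \cite{yang}. The model for Theorem~\ref{thm2} is the result of Zhang, Wainwright and Jordan \cite{zwj} that efficient sparse regression must pay for a restricted eigenvalue. Theorem~\ref{thm3} is a universality theorem in the sense of Mn\"ev \cite{mnev}. The proofs use three classical ideas: the Riccati recursion as Gaussian elimination, displacement structure \cite{ks}, and the shift of a cost by a storage function \cite{willems}.

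Three results are obtained, all for a cyclic shift with one input.

(i) Satisfiability is encoded in $n$ trajectories whose states are linearly independent at every time, for any horizon $K\ge2n$. The consistent costs correspond bijectively to the satisfying assignments, which can be read from the target state (Theorem~\ref{thm1}). Such data require exceptional realizations of the process noise (Proposition~\ref{prop1}).

(ii) The obstruction persists for full-rank data with Gaussian observation noise. In error bounds of the form \eqref{exponent} below, the exponent of $\cond(\Omega)$ can be $0$ for unrestricted estimators. For polynomial-time estimators its optimal value is $1$, unless $\mathrm{NP}=\mathrm{RP}$ (Theorem~\ref{thm2}).

(iii) A rank loss of at most two gives NP-hardness even if indefinite state weights are allowed. A rank loss of at most twelve gives arbitrary compact algebraic solution sets defined over $\mathbb{Q}$, and completeness for the existential theory of the reals, $\exists\mathbb{R}$ (Theorem~\ref{thm3} and Corollary~\ref{cor2}).

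\emph{Notations:} $e_i$ is the $i$th unit vector, $\mathbf{1}$ is the all-ones vector, and $g(i)$ is the $i$th entry of a vector $g$. The nilpotent shift $Z$ satisfies $Ze_i=e_{i+1}$ for $i<n$ and $Ze_n=0$. Matrices carry the spectral norm, and parameter pairs $(Q,q)$ carry the Euclidean norm of their entries. The ratio of extreme singular values is $\cond(\cdot)$. For $n\ge2$, $a=O^*(b)$ means $\|a\|\le n^Cb$ with an absolute constant $C$. The input of a decision problem is rational and written in binary.

\section{Problem Formulation}
The forward problem is
\begin{equation}
\min\ \mathbb{E}\sum_{k=0}^K\big[(x_{k+1}-d)^\top Q(x_{k+1}-d)+u_k^\top Ru_k\big],\qquad x_{k+1}=Ax_k+Bu_k+w_k,
\end{equation}
with state $x_k\in\mathbb{R}^n$, target $d$ and zero-mean white process noise $w_k$. The following is the single-input case of Assumptions 1--3 in \cite{li}. A lower bound for this case applies to the general problem.

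\begin{assum}\label{as1}
The input is scalar, $(A,B)$ is known and controllable, $A$ is invertible, $Q\succeq0$, $R>0$ and $K\ge2n$.
\end{assum}

The scale is fixed by $R=1$. Write $q=-Qd$ and $\theta=(Q,q)$, and call $\theta$ \emph{admissible} if $Q\succeq0$ and $q$ lies in the range of $Q$. The optimal policy is \cite[Lemma 1]{li}
\begin{equation}\label{policy}
\pi_k(\theta,x)=\Psi_kx+\psi_k=-\frac{B^\top(P_{k+1}Ax+\eta_{k+1})}{1+B^\top P_{k+1}B},
\end{equation}
where $P_{K+1}=Q$, $\eta_{K+1}=q$ and
\begin{equation}\label{ric}
P_k=Q+A^\top P_{k+1}(A+B\Psi_k),\qquad \eta_k=q+A^\top(P_{k+1}B\psi_k+\eta_{k+1}).
\end{equation}
The denominators in \eqref{policy} are called \emph{pivots}. The formulas make sense for any symmetric $Q$ and any $q$, as long as no pivot vanishes.

\begin{prob}[{\cite[Problem 1]{li}}]\label{prob1}
Given $(A,B)$ and $M$ trajectories $\{x_{k,i},u_{k,i}\}_{k=0,i=1}^{K,M}$, determine the set $\mathcal{S}$ of admissible $\theta$ such that $u_{k,i}=\pi_k(\theta,x_{k,i})$ for all $k$ and $i$.
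\end{prob}

The realized noise $x_{k+1,i}-Ax_{k,i}-Bu_{k,i}$ is unrestricted in this problem. Let $X_k$, $Y_k$ and $U_k$ have columns $(x_{k,i},1)$, $(Ax_{k,i}+Bu_{k,i},1)$ and $u_{k,i}$, respectively. \emph{Persistent excitation} means $\rank X_k=n+1$ for all $k$. If $\theta\in\mathcal{S}$, then
\begin{equation}\label{closed}
Y_k=F_kX_k,\qquad F_k=\begin{bmatrix}A+B\Psi_k&B\psi_k\\0&1\end{bmatrix},\qquad (A+B\Psi_k)^{-1}=A^{-1}(I+BB^\top P_{k+1}).
\end{equation}
The method of \cite{li} solves the linear equations
\begin{subequations}\label{lin}
\begin{align}
&R=1,\qquad B^\top[P_{k+1}\ \ \eta_{k+1}]Y_k+RU_k=0\quad(0\le k\le K),\label{lina}\\
&A^\top[P_{k+1}\ \ \eta_{k+1}]Y_k+[Q-P_k\ \ \ q-\eta_k]X_k=0\quad(1\le k\le K),\label{linb}
\end{align}
\end{subequations}
with $P_{K+1}=Q$, $\eta_{K+1}=q$ and symmetric matrix unknowns. They are written $\Omega\zeta=e_1$, where $\zeta$ lists the independent entries of $R,Q,q,P_k,\eta_k$. The next lemma is essentially the single-input case of \cite[Theorem 1]{li}.

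\begin{lem}\label{lem1}
Under Assumption~\ref{as1}, let all $X_k$ and $Y_k$ have rank $n+1$. Then $\Omega$ has full column rank, and $\theta\in\mathcal{S}$ if and only if $\theta$ is admissible and extends to a solution of \eqref{lin}.
\end{lem}
\begin{proof}
If $\Omega\zeta=0$, then $R=0$ and $B^\top[P_{k+1}\ \eta_{k+1}]=0$. Hence $P_k=Q+A^\top P_{k+1}A$ and $\eta_k=q+A^\top\eta_{k+1}$. Taking consecutive differences gives $QA^lB=0$ and $q^\top A^lB=0$ for $0\le l\le K$, so $\zeta=0$. Every $\theta\in\mathcal{S}$ solves \eqref{lin} together with its iterates \eqref{ric}. Conversely, for an admissible solution, backward induction gives $u_{k,i}=\pi_k(\theta,x_{k,i})$ from \eqref{lina} and then \eqref{ric} from \eqref{linb}.
\end{proof}

\begin{rem}\label{rem1}
Problem~\ref{prob1} is thus solvable in polynomial time under persistent excitation. The same holds for $n$ trajectories with linearly independent states if the target is known to be the origin, since the zero trajectory can be appended. Without process noise, $\mathcal{S}$ is convex for every $M$, since stationarity in the inputs is linear in $\theta$.
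\end{rem}

\section{Complexity analysis}
Except in Section~\ref{generic}, the plant from now on is the cyclic shift
\begin{equation}\label{plant}
A=Z+e_1e_n^\top,\qquad B=e_1.
\end{equation}
Both $A$ and the controllability matrix are orthogonal. Coordinate indices are read modulo $n$.

\subsection{Structure of the gains}
Let $j=K+1-k$ be the number of remaining steps, and define
\[
g_j=A^{j-1}P_{k+1}B,\qquad h_j=B^\top\eta_{k+1},\qquad \gamma_j=(g_j,h_j)\in\mathbb{R}^{n+1}.
\]
The pivot is $D_j=1+g_j(j)$, and \eqref{policy} gives
\begin{equation}\label{resid}
D_j\big(u-\pi_k(\theta,x)\big)=u+g_j^\top z+h_j,\qquad z=A^jx+ue_j.
\end{equation}
Parametrize the cost by a symmetric matrix $H$ and a vector $s$ through
\begin{equation}\label{disp}
Q=H-ZHZ^\top-e_1e_1^\top,\qquad q=s-Zs.
\end{equation}
This is a bijection, with inverse $W:=H-I=\sum_{l\ge0}Z^lQ(Z^\top)^l$ and $s=\sum_{l\ge0}Z^lq$.

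\begin{lem}\label{lem2}
Let $Q$ be symmetric and $D_1,\dots,D_n\ne0$. Let $G$ have rows $g_1^\top,\dots,g_n^\top$, and put $D=\diag(D_1,\dots,D_n)$ and $h=(h_1,\dots,h_n)$. There is a unit lower triangular $L$ such that
\begin{equation}\label{key}
H=LDL^\top,\qquad s=Lh,\qquad G=DL^\top-L^{-1}(I-E),
\end{equation}
where $E$ is strictly lower triangular with $E_{ji}=H_{j-i,n}$ for $i<j$.
\end{lem}
\begin{proof}
Put $V_j=A^{j-1}P_{k+1}A^{1-j}$ and $v_j=A^{j-1}\eta_{k+1}$, so that $g_j=V_je_j$ and $h_j=v_j(j)$. Summing \eqref{ric} gives
\begin{equation}\label{sum}
V_j=\sum_{l=0}^{j-1}A^lQA^{-l}-\sum_{l=1}^{j-1}\frac{g_lg_l^\top}{D_l},\qquad
v_j=\sum_{l=0}^{j-1}A^lq-\sum_{l=1}^{j-1}\frac{g_lh_l}{D_l}.
\end{equation}
For $i,j\le n$, entry $(j,i)$ of the first sum is $\sum_{l<j}Q_{j-l,i-l}$. The terms with $l<\min(i,j)$ add up to $W_{ji}$. If $i<j$, the remaining terms add up to $W_{j-i,n}=E_{ji}$. With $L_{jl}=g_l(j)/D_l$ for $l<j$, it follows that $LG=W+E$ and $Lh=s$.

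By the definition of $L$, one has $G=DL^\top-I+G^-$ with $G^-$ strictly lower triangular. Therefore
\[
LDL^\top-H=L-I-LG^-+E.
\]
The left side is symmetric and the right side is strictly lower triangular. Both vanish, which gives \eqref{key}.
\end{proof}

In particular, $\gamma_1,\dots,\gamma_n$ determine $\theta$. When $E=0$, the vector $g_j$ contains a column of $L$ and a row of $L^{-1}$. Linear constraints on the gains can therefore force products of unknowns to take given values. The next lemma keeps the later gains under control.

\begin{lem}\label{lem3}
Suppose that $H\succeq I$, $He_n=(1+c)e_n$ and $s(n)=0$. Then, for all $j\ge1$, one has $D_j\ge1$, $g_j=\bar V_je_j$ and $h_j=\bar v_j(j)$, where $\bar V_1=W$, $\bar v_1=s$ and
\begin{equation}\label{local}
\bar V_{j+1}=\bar V_j+ce_je_j^\top-g_jg_j^\top/D_j,\qquad \bar v_{j+1}=\bar v_j-g_jh_j/D_j.
\end{equation}
\end{lem}
\begin{proof}
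The hypotheses give $c\ge0$, $Q=W-AWA^{-1}+ce_1e_1^\top$ and $q=s-As$. The first sums in \eqref{sum} telescope, so
\[
V_j-\bar V_j=ce_je_j^\top-A^jWA^{-j},\qquad v_j-\bar v_j=-A^js.
\]
Since $A^{-j}e_j=e_n$, the first difference annihilates $e_j$ and the second has zero $j$th entry. Finally,
\begin{equation}\label{bell}
z^\top\bar V_{j+1}z=c\,z(j)^2+\min_u\big[u^2+(z+ue_j)^\top\bar V_j(z+ue_j)\big],
\end{equation}
so $\bar V_j\succeq0$ and $D_j\ge1$ by induction.
\end{proof}

If $H$ is moreover block diagonal for a partition of the coordinates, then step $j$ of \eqref{local} changes only the block containing $j$. Thus $g_j$ is supported in that block, and $\gamma_j$ depends only on $c$ and on that block of $H$ and $s$.

\begin{lem}\label{lem4}
Let $\mathcal{A}_1,\dots,\mathcal{A}_{K+1}\subset\mathbb{R}^{n+1}$ be rational affine subspaces. Suppose that $(0,\dots,0,1)$ is not a direction of $\mathcal{A}_j$, and that $\mathcal{A}_j$ contains a point $(g,h)$ with $g(j)\ne-1$. Then data with $\rank X_k=n+1-\dim\mathcal{A}_j$ and $M=\max_k\rank X_k$ can be computed in polynomial time, such that a cost with nonzero pivots reproduces the data if and only if $\gamma_j\in\mathcal{A}_j$ for all $j$.
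\end{lem}
\begin{proof}
The orthogonal complement of the direction space of $\mathcal{A}_j$ contains a vector with nonzero last entry, so it has a basis of the form $(z_i,1)$. Set
\begin{equation}\label{data}
u_{k,i}=-g^\top z_i-h,\qquad x_{k,i}=A^{-j}(z_i-u_{k,i}e_j),
\end{equation}
and repeat a pair where fewer than $M$ are obtained. The equivalence follows from \eqref{resid}. The affine map $z\mapsto x$ in \eqref{data} has determinant $\pm(1+g(j))\ne0$, which gives the rank.
\end{proof}

\subsection{Hardness with $n$ trajectories}
Call a 3-CNF formula \emph{regular} if each variable occupies exactly four literal positions, with repetitions in a clause allowed. Any 3-CNF formula can be made regular without changing its number of solutions. Replace the occurrences of each variable by copies $y_1,\dots,y_r$, and add the clauses $\neg y_l\vee y_{l+1}\vee y_{l+1}$ cyclically.

\begin{thm}\label{thm1}
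Let $\mathcal{F}$ be a regular formula with $N$ variables, let $n=10N+1$, and let $K\ge2n$. In time polynomial in $n$ and $K$, one can compute $M=n$ trajectories of \eqref{plant} with the following properties.
\begin{enumerate}
\item[(i)] The states $x_{k,1},\dots,x_{k,n}$ are linearly independent for every $k$.
\item[(ii)] There is a bijection $t\mapsto\theta(t)$ from the satisfying assignments $t\in\{0,1\}^N$ of $\mathcal{F}$ onto $\mathcal{S}$.
\item[(iii)] Each $\theta(t)\in\mathcal{S}$ has $\frac12I\preceq Q\preceq42I$. Moreover, $q(2\nu-1)=-20t_\nu$ and $|d(2\nu-1)-t_\nu|<0.1$ for $\nu=1,\dots,N$.
\end{enumerate}
\end{thm}

\begin{proof}
\emph{Step 1: the costs.} Call the coordinates $1,\dots,2N$ \emph{heads}. Literal position $l\in\{1,\dots,4N\}$ receives the \emph{guard} $2N+2l-1$ and the \emph{port} $2N+2l$. The \emph{chain} $j_1<\dots<j_6$ of variable $\nu$ consists of the heads $2\nu-1$, $2\nu$ and the ports of its four occurrences. The chains, the guard triples of the clauses, and $\{n\}$ partition the coordinates into \emph{blocks}.

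For $t\in\{0,1\}^N$ and a port $j$, let $\ell_j\in\{0,1\}$ be the truth value of its literal. Define the symmetric matrix $H^0(t)$ by
\[
H^0_{jj}=\begin{cases}20j-12+10\ell_j,&j\text{ a port},\\20j+1,&\text{otherwise},\end{cases}
\]
with the entry $4$ between distinct guards of the same clause and zeros elsewhere. Let $\epsilon=1/(1000n^2)$. Let $\Lambda(t)$ be the identity plus the entries $-\epsilon t_\nu$ at positions $(j_{r+1},j_r)$, $1\le r\le5$, of each chain. Define $\theta(t)$ by \eqref{disp} with
\[
H(t)=\Lambda(t)H^0(t)\Lambda(t)^\top,\qquad s(t)=-20\sum_\nu t_\nu e_{2\nu-1}.
\]

Let $Q^0$ be obtained from $H^0(t)$ by \eqref{disp}. It is the direct sum of the following matrices:
\begin{itemize}
\item $20I$ on the heads, and $23$ or $33$ on coordinate $n$;
\item on each guard triple, a matrix with diagonal entries in $\{20,23,33\}$ and off-diagonal entries $4$, whose spectrum lies in $[12,41]$;
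\item on the three ports of each clause, the matrix $\diag(11+10\ell_j)-4\mathbf{1}\mathbf{1}^\top\preceq21I$.
\end{itemize}
The last matrix has the eigenvalue $-1$ if the clause is false. If the clause is true, it is at least $I$ by a Schur complement, because $\sum_j4/(10+10\ell_j)\le1$.

Since $\|\Lambda-I\|\le\epsilon$ and $\|H^0\|\le21n$, one has $\|H-H^0\|\le43n\epsilon$ and $\|Q-Q^0\|\le86n\epsilon<0.1/n$. Hence $\theta(t)$ is admissible exactly when $t$ satisfies $\mathcal{F}$, and then $\frac12I\preceq Q\preceq42I$. The vector $d^0=\sum_\nu t_\nu(e_{2\nu-1}-e_{2\nu})$ satisfies $Q^0d^0=-q$. In the satisfying case, therefore,
\[
\|d-d^0\|\le\|Q^{-1}\|\,\|Q-Q^0\|\,\|d^0\|\le0.2/\sqrt n<0.1.
\]
This gives (iii) and the injectivity of $t\mapsto\theta(t)$.

\emph{Step 2: the data.} For every $t$, satisfying or not, $H(t)$ is block diagonal and Lemma~\ref{lem3} applies with $c=20n$. If $j$ lies in the chain of $\nu$, then $\gamma_j(\theta(t))$ depends only on $t_\nu$. Denote its two values by $\gamma_j^0$ and $\gamma_j^1$. For any other $j$ it is a constant $\gamma_j^0$, and one sets $\gamma_j^1=\gamma_j^0+(e_1,1)$. In both cases,
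\begin{equation}\label{nondeg}
g_j^0\ne g_j^1,\qquad h_j^0=0\ne h_j^1\qquad\text{for every }j\ge1.
\end{equation}

Only chains need checking. If $t_\nu=0$, the block of $\bar V_j$ stays diagonal and that of $\bar v_j$ stays zero. If $t_\nu=1$, the block of $\bar V_1$ is tridiagonal with negative entries next to the diagonal. The block of $\bar v_1$ is nonpositive and is negative at $j_1$. For distinct $i,i'\ne j$, step $j$ of \eqref{local} acts by
\[
\bar V_{ij}\mapsto\frac{\bar V_{ij}}{D_j},\quad
\bar V_{ii'}\mapsto\bar V_{ii'}-\frac{\bar V_{ij}\bar V_{i'j}}{D_j},\quad
\bar v(j)\mapsto\frac{\bar v(j)}{D_j},\quad
\bar v(i)\mapsto\bar v(i)-\frac{\bar V_{ij}\bar v(j)}{D_j}.
\]
All these entries remain nonpositive, negative ones remain negative, and step $j_r$ makes $\bar v(j_{r+1})$ negative. This proves \eqref{nondeg}.

Let $\mathcal{A}_j$ be the line through $\gamma_j^0$ and $\gamma_j^1$. These vectors have polynomial bit length. Indeed, by \eqref{bell} the recursion is Gaussian elimination of the inputs from a quadratic function of polynomial size, so its iterates are ratios of minors. By \eqref{nondeg}, Lemma~\ref{lem4} yields $n$ trajectories, and every $\theta(t)$ reproduces them.

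Their states are affinely independent at each time. The two affine policies defined by $\gamma_j^0$ and $\gamma_j^1$ through \eqref{resid} agree at these states, but differ at the origin by \eqref{nondeg}. The origin thus lies outside the affine hull of the states, which gives (i).

\emph{Step 3: there are no other solutions.} Let $\theta\in\mathcal{S}$, with matrices $H,L,D,E,G$ as in Lemma~\ref{lem2}. Then $\gamma_j=(1-\tau_j)\gamma_j^0+\tau_j\gamma_j^1$ for some real numbers $\tau_j$. Consider only $j\le n$. For $\theta(t)$, the triangular factor on a chain is $\Lambda(t)$ and the pivots $D_j^{t_\nu}$ are the diagonal entries of $H^0(t)$.

By \eqref{key}, the upper triangle of $G$ determines $L$ and $D$. It shows that $L$ is block diagonal, and that on each chain $L$ is bidiagonal with
\begin{equation}\label{upper}
D_{j_r}=(1-\tau_{j_r})D_{j_r}^0+\tau_{j_r}D_{j_r}^1,\qquad L_{j_{r+1},j_r}=-\epsilon\,\tau_{j_r}D_{j_r}^1/D_{j_r}.
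\end{equation}
Thus $H$ is block diagonal and $E=0$. Below the diagonal, $G$ therefore agrees with the block diagonal matrix $-L^{-1}$. For $j$ outside the chains, this gives $\tau_j=G_{j1}=0$. On a chain it gives
\[
(L^{-1})_{j_r,j_{r'}}=\epsilon^{r-r'}\tau_{j_r}\qquad(r'<r).
\]
A unit bidiagonal matrix satisfies $(L^{-1})_{j_{r+1},j_r}=-L_{j_{r+1},j_r}$ and $(L^{-1})_{j_3,j_1}=L_{j_3,j_2}L_{j_2,j_1}$. Consequently,
\begin{equation}\label{bool}
\tau_{j_{r+1}}=\tau_{j_r}D_{j_r}^1/D_{j_r}\quad(1\le r\le5),\qquad \tau_{j_3}=\tau_{j_3}\tau_{j_2}.
\end{equation}

At the two heads $D_j^0=D_j^1$. So $\tau_{j_1}$, $\tau_{j_2}$ and $\tau_{j_3}$ have a common value $t_\nu$, and $t_\nu=t_\nu^2$. Either Boolean value propagates along the chain by \eqref{upper} and \eqref{bool}. Hence $\theta$ and $\theta(t)$ share $\gamma_1,\dots,\gamma_n$, and they coincide by Lemma~\ref{lem2}. By Step 1, $t$ satisfies $\mathcal{F}$.
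\end{proof}

The theorem of Valiant and Vazirani \cite{vv} will be used in the following form. If a randomized polynomial-time algorithm finds the solution of every uniquely satisfiable 3-CNF formula with probability at least $1/3$, then $\mathrm{NP}=\mathrm{RP}$. Rounding the target in Theorem~\ref{thm1}(iii) gives the second claim below.

\begin{cor}\label{cor1}
Consider the plant \eqref{plant} with $K=2n$ and $n$ trajectories whose states are linearly independent at every time. Deciding whether $\mathcal{S}\ne\emptyset$ is NP-hard. Suppose in addition that $\mathcal{S}$ is promised to be a single point with $\frac12I\preceq Q\preceq42I$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm finds all entries of $d$ to within $1/3$ with probability at least $2/3$.
\end{cor}

\begin{rem}
Theorem 1 of \cite{li} also assumes that $BR^{-1}B^\top+Q$ is positive definite and does not commute with $A$. Every solution above has this property: its first two diagonal entries differ, whereas a matrix commuting with \eqref{plant} is circulant. The rank condition is thus the only hypothesis that fails, and it fails by exactly one at each time.
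\end{rem}

\section{Identification algorithms and their limits}
The hard data of Theorem~\ref{thm1} are exceptional among exact data, as is shown first. They nevertheless govern the worst-case error under observation noise.

\subsection{Almost every noise realization}\label{generic}
\begin{prop}\label{prop1}
Let $(A,B)$ be any plant satisfying Assumption~\ref{as1}, and let $M=n$. Suppose that, for every $k$, appending the column $(A^{-1}B,0)$ to $Y_k$ gives a nonsingular matrix. Then one can decide in polynomial time whether $\mathcal{S}\ne\emptyset$, and if so compute a real algebraic point of $\mathcal{S}$. For data generated by an admissible cost, the hypothesis holds almost surely if the initial states and the process noise have a joint density.
\end{prop}
\begin{proof}
For $\theta\in\mathcal{S}$, put $\mu_k=B^\top P_{k+1}A^{-1}B$. By \eqref{lina} and the hypothesis, the row $B^\top[P_{k+1}\ \eta_{k+1}]$ is a known affine function of $\mu_k$. From \eqref{ric},
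\[
\mu_{k-1}=\mu_K+\frac{B^\top P_{k+1}AB}{1+B^\top P_{k+1}B}.
\]
Regard $\mu=\mu_K$ as an indeterminate. Each step multiplies the numerator and denominator of $\mu_k$ by a $2\times2$ matrix that is affine in $\mu$. If a pivot vanishes identically, then $\mathcal{S}=\emptyset$. Otherwise \eqref{policy} gives candidate policies that are rational functions of $\mu$, of polynomial degree and bit length. Wherever the pivots are nonzero, they reproduce the data and have invertible closed-loop matrices.

Evaluate these policies at $0,e_1,\dots,e_n$ and form \eqref{lin}. By Lemma~\ref{lem1}, $\mathcal{S}$ consists of the admissible costs in $\zeta(\mu)=(\Omega^\top\Omega)^{-1}\Omega^\top e_1$ for which the pivots are nonzero and $\Omega\zeta=e_1$. Admissibility is decided by the signs of the coefficients of the characteristic polynomials of $Q$ and $Q+qq^\top$. All conditions are thus sign conditions on polynomially many univariate polynomials, which can be computed as determinants in polynomial time. Real root isolation and sign determination \cite[Chapter 10]{bpr} decide them in polynomial time.

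For the last claim, the determinant in the hypothesis is a nonzero polynomial in $x_{k,1},\dots,x_{k,n}$ by \eqref{closed}, and these states have a joint density.
\end{proof}

\subsection{Error analysis}
Return to the plant \eqref{plant}, with $n\ge2$ and $K=2n$, and let
\[
\Theta=\{(Q,q):\tfrac12I\preceq Q\preceq42I,\ \|q\|_\infty\le20\}.
\]
A \emph{design} consists of a true cost $\theta\in\Theta$ and $n+1$ persistently exciting trajectories that follow its policy. Its \emph{stability constant} is the smallest $\kappa\ge n$ that bounds all $\|x_{k,i}\|$ and satisfies
\begin{equation}\label{kappa}
\|\theta'-\theta\|\le\kappa\max_{k,i}|\pi_k(\theta',x_{k,i})-u_{k,i}|\qquad\text{for all }\theta'\in\Theta.
\end{equation}
Every state and input is observed $T$ times with independent standard Gaussian errors. This is the observation model of \cite[Section 4]{li} with $T$ identical groups.

Let $\Omega$ be formed from the true data. An estimator has \emph{exponent} $\alpha\ge0$ if there is a constant $C_0$ such that, for all $n$, all designs and all $T$,
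\begin{equation}\label{exponent}
\|\hat\theta-\theta\|\le\kappa^{C_0}\cond(\Omega)^\alpha\,T^{-1/2}\qquad\text{with probability at least }2/3.
\end{equation}
It is \emph{efficient} if it is a randomized algorithm with running time polynomial in $n$ and $T$. In particular, it reads polynomially many bits of each observation.

\begin{thm}\label{thm2}
\begin{enumerate}
\item[(i)] The least-squares solution of \eqref{lin} for the averaged observations, with the entries of $\theta$ clipped to $[-42,42]$, is efficient and has exponent $1$.
\item[(ii)] A minimizer over $\Theta$ of the largest policy residual on the averaged observations has exponent $0$.
\item[(iii)] If an efficient estimator has exponent $\alpha<1$, then $\mathrm{NP}=\mathrm{RP}$.
\end{enumerate}
\end{thm}

Part (i) is a finite-sample form of \cite[Theorem 2]{li} and is included for comparison.

\begin{proof}
For $\theta\in\Theta$, the noise-free cost-to-go lies between zero and the cost of the zero input. Hence $P_k$, $\eta_k$, $\Psi_k$, $\psi_k$, $F_k$ and $F_k^{-1}$ are all $O^*(1)$. By Markov's inequality, all averaged errors are $O^*(T^{-1/2})$ with probability at least $2/3$. Rounding errors can be absorbed in this bound. Parts (i) and (ii) are proved on that event.

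(i) The perturbation of $\Omega$ is $\Delta=O^*(T^{-1/2})$. If $\|\Delta\|\le\sigma_{\min}(\Omega)/2$, the least-squares error is $-(\Omega+\Delta)^\dagger\Delta\zeta=O^*(\|\Delta\|/\sigma_{\min}(\Omega))$. Otherwise the same bound holds because of clipping. Finally, $\|\Omega\|\ge1$ and $\kappa\ge n$.

(ii) Uniformly over $\Theta$, the residuals on the averaged and true data differ by $O^*(T^{-1/2})$. The minimizer therefore has residual $O^*(T^{-1/2})$ on the true data, and \eqref{kappa} applies.

(iii) Let $\mathcal{F}$ be a regular formula with a unique solution $t$, and use the construction of Theorem~\ref{thm1}.

\emph{Step 1: the data are well scaled.} Before any step $j\le2n+1$, each block has been updated at most twelve times, with pivots at least $1$. Hence $\gamma_j^0,\gamma_j^1=O^*(1)$. When $t_\nu=1$, an entry of $\bar V_1$ joining neighbors in a chain has modulus at least $\epsilon$. Its modulus can decrease only through division by a pivot, which happens at most four times.

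Write $\gamma_j^1-\gamma_j^0=(a,a_0)$, and let $a(m)$ be an entry of $a$ with largest modulus. The preceding bounds give $1/a(m)=O^*(1)$. In Lemma~\ref{lem4}, choose the points
\[
z_m=-\frac{a_0}{a(m)}e_m,\qquad z_i=z_m+e_i-\frac{a(i)}{a(m)}e_m\quad(i\ne m).
\]
The matrix with columns $(z_i,1)$ is $O^*(1)$. Deleting its row $m$ shows that its pseudoinverse is also $O^*(1)$. The same bounds hold for the columns $(x_{k,i},1)$, because the affine map \eqref{data} and its inverse have coefficients $O^*(1)$.

\emph{Step 2: these $n$ trajectories satisfy \eqref{kappa} with a constant $O^*(1)$.} Let $\theta'\in\Theta$ have largest residual $\rho$. Since $\Theta$ has diameter $O^*(1)$, one may assume $\rho\le n^{-C}$ for a large constant $C$. For $\theta'$, the matrices $D$, $D^{-1}$, $L$ and $L^{-1}=DL^\top H^{-1}$ are $O^*(1)$, because $H\succeq I$. By \eqref{resid} and Step 1,
\[
\gamma_j(\theta')=(1-\tau_j)\gamma_j^0+\tau_j\gamma_j^1+O^*(\rho),\qquad \tau_j=O^*(1).
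\]
The entries of $L$ outside the sparsity pattern found in Theorem~\ref{thm1} are therefore $O^*(\rho)$. Deleting them changes $L^{-1}$ by $O^*(\rho)$, and $E=O^*(\rho)$. Since $\epsilon^{-2}=O^*(1)$, equations \eqref{upper} and \eqref{bool} hold up to $O^*(\rho)$, and $\tau_j=O^*(\rho)$ outside the chains.

Now $\min(|\tau|,|\tau-1|)\le2|\tau^2-\tau|$, and each chain has only five links. So all $\tau_j$ on a chain lie within $O^*(\rho)$ of one Boolean value $t'_\nu$. By \eqref{key}, $\theta'=\theta(t')+O^*(\rho)$. This forces the state weight of $\theta(t')$ to be positive definite, so $t'=t$.

\emph{Step 3: adding one trajectory.} For $0<\delta\le1$, let $x_{k,n+1}$ be $x_{k,1}$ plus $\delta$ times a unit normal to the affine hull of the first $n$ states. Put $u_{k,n+1}=\pi_k(\theta(t),x_{k,n+1})$. The result is a design with $\kappa=O^*(1)$, $\Omega=O^*(1)$ and $X_k^{-1}=O^*(1/\delta)$.

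To bound $\cond(\Omega)$, take any $\zeta$ with $\|\Omega\zeta\|\le1$, and denote its components by $R,Q,q,P_k,\eta_k$. From \eqref{closed} and \eqref{lina}, $|R|\le1$ and $B^\top[P_{k+1}\ \eta_{k+1}]=O^*(1/\delta)$. Symmetry of $P_{k+1}$ and \eqref{linb} then give
\[
P_k=Q+A^\top P_{k+1}A+O^*(1/\delta),\qquad \eta_k=q+A^\top\eta_{k+1}+O^*(1/\delta).
\]
The errors only add, because $A$ is orthogonal. As in \eqref{sum}, for $j\le i\le n$ the $i$th entry of $A^{j-1}P_{k+1}B$ is $W_{ji}+O^*(1/\delta)$, and $B^\top\eta_{k+1}=s(j)+O^*(1/\delta)$. Thus $W$ and $s$, and then all of $\zeta$, are $O^*(1/\delta)$. Hence $\cond(\Omega)=O^*(1/\delta)$.

\emph{Step 4: simulation.} The last trajectory depends on $t$, but it differs from the first by $O^*(\delta)$. Replace it by a copy of the first. The resulting observations can be sampled from $\mathcal{F}$ alone, to the required precision and with negligible error.

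The two observation laws are Gaussian with identity covariance, and their means differ by $O^*(\delta\sqrt T)$. By Pinsker's inequality, their total variation distance is at most $1/6$ if $\delta=n^{-C_1}T^{-1/2}$ with $C_1$ large. For this choice, the right side of \eqref{exponent} is at most $n^{C_2}T^{-(1-\alpha)/2}$, where $C_2$ does not depend on $n$ or $T$. This is below $10$ when $T$ is a sufficiently large fixed power of $n$.

Run the estimator on the simulated observations and round $-\hat q(2\nu-1)/20$. This returns $t$ in polynomial time with probability greater than $1/3$, so $\mathrm{NP}=\mathrm{RP}$.
\end{proof}

\section{Solution sets without a definiteness constraint}
Theorem~\ref{thm1} checks the clauses through the constraint $Q\succeq0$. With a slightly larger loss of rank, the policy equations alone are hard. This also covers indefinite state weights, as considered in \cite{zr}. Let $\mathcal{S}^\pm\supset\mathcal{S}$ be the set of all $(Q,q)$ with symmetric $Q$ and nonzero pivots that reproduce the data.

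\begin{thm}\label{thm3}
For each input below, there is a dimension $n$, polynomial in the input size, such that for every $K\ge2n$ the stated data for \eqref{plant} can be computed in time polynomial in the input size and $K$. In both cases $\mathcal{S}^\pm=\mathcal{S}$, and every solution has $I\preceq Q\preceq39I$ and $d=0$.
\begin{enumerate}
\item[(i)] Given a positive one-in-three satisfiability instance, there are data with $\rank X_k\ge n-1$ for all $k$ such that $\mathcal{S}$ is in bijection with its solutions.
\item[(ii)] Given rational polynomials, with exponents in unary, and a bound on their common real zero set $\mathcal{V}$, there are data with $\rank X_k\ge n-11$ for all $k$ such that a linear map sends $\mathcal{S}$ bijectively onto $\mathcal{V}$ and has a polynomial inverse.
\end{enumerate}
\end{thm}

\begin{proof}
\emph{Step 1: networks.} A \emph{network} is a loopless multigraph with the following constraints. Each node $\nu$ carries a point $\xi_\nu=(a_\nu,b_\nu)$ in a nonempty rational affine subspace $\Sigma_\nu\subset\mathbb{R}^2$. Some nodes are \emph{marked} and must satisfy $b_\nu=a_\nu^2$. An edge between $\nu$ and $\nu'$ requires $\lambda(\xi_\nu)=\lambda'(\xi_{\nu'})$ for two given rational affine functions.

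For (i), a variable is a marked node with $\Sigma_\nu=\{b=a\}$. A clause is an unmarked node with $\Sigma_\nu=\mathbb{R}^2$, whose three edges equate $a$, $b$ and $1-a-b$ to its variables.

For (ii), name all intermediate values of the polynomials and use $2yy'=(y+y')^2-y^2-y'^2$. Each equation then either has the form $y'=y^2$ or is affine in at most three variables. Its solution set is represented by one node. A variable is represented by a path of nodes with $\Sigma_\nu=\mathbb{R}\times\{0\}$ and equal values, one for each occurrence and at least one in all. Each occurrence is joined to its equation. This network has degree at most three, and projection maps its solutions bijectively onto $\mathcal{V}$ with a polynomial inverse.

In both cases one can compute a bound $\beta\ge1$, of polynomial bit length, on all node and edge values of solutions.

\emph{Step 2: the costs.} Node $\nu$ receives the coordinates $i,i+1,i+2$, where $i=3\nu-2$. After these, each edge receives two consecutive coordinates $l,l+1$. One last coordinate $n$ is added. The two ends of an edge receive the orthogonal vectors $f=3e_l-e_{l+1}$ and $f'=e_l+3e_{l+1}$. Let $\mathcal{U}_\nu$ be spanned by $e_i,e_{i+1},e_{i+2}$ and the vectors of the edge ends at $\nu$. These spaces and $\mathbb{R}e_n$ decompose $\mathbb{R}^n$ orthogonally.

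Let $H^0$ equal $(20l+1)I+f'f'^\top$ on each edge plane, and $20j+1$ on every other coordinate $j$. With $\epsilon=1/(1000\beta n^2)$, put
\begin{align*}
\Lambda(\xi)=I&+\sum_{\text{nodes}}\big[\epsilon a_\nu(e_{i+1}e_i^\top+e_{i+2}e_{i+1}^\top)+\epsilon^2b_\nu e_{i+2}e_i^\top\big]\\
&+\epsilon\sum_{\text{edges}}\big[\lambda(\xi_\nu)fe_i^\top+\lambda'(\xi_{\nu'})f'e_{i'}^\top\big],
\end{align*}
where $i'=3\nu'-2$. Define $\theta(\xi)$ by \eqref{disp} with $H=\Lambda H^0\Lambda^\top$ and $s=0$.

The matrix $Q^0$ obtained from $H^0$ is tridiagonal. Its diagonal lies in $[8,32]$ and its other entries have modulus at most $3$, so $2I\preceq Q^0\preceq38I$. For values bounded by $\beta$, one has $\|\Lambda-I\|\le1/(250n)$ and $\|H^0\|\le21n$. Hence $\|Q-Q^0\|<1$, so $I\preceq Q\preceq39I$ and Lemma~\ref{lem3} applies. The map $\xi\mapsto\theta(\xi)$ is polynomial. It has a linear left inverse, since $H_{i+1,i}=\epsilon a_\nu H^0_{ii}$ and $H_{i+2,i}=\epsilon^2b_\nu H^0_{ii}$.

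\emph{Step 3: the steps $j\le n$ enforce the network.} Factor $H^0=L^0D^0L^{0\top}$. For $\theta(\xi)$, Lemma~\ref{lem2} gives $h=0$, $D=D^0$, $L=\Lambda L^0$ and $G=D^0L^\top-L^{-1}$. Moreover,
\[
\Lambda^{-1}=2I-\Lambda+\sum_{\text{nodes}}\epsilon^2a_\nu^2e_{i+2}e_i^\top.
\]
Each $\gamma_j$ is thus a fixed affine function of the arguments listed below. Let $\mathcal{A}_j$ be its image when the arguments vary over the stated set.
\[
\begin{array}{lll}
\text{step}&\text{arguments}&\text{set}\\\hline
i&\xi_\nu&\Sigma_\nu\\
i+1&a_\nu&\mathbb{R}\\
i+2&(a_\nu,\ b_\nu-a_\nu^2)&\mathbb{R}\times\{0\}\text{ if $\nu$ is marked, otherwise }\mathbb{R}^2\\
l,\ l+1&(\lambda,\lambda')&\{\lambda=\lambda'\}\\
n&\text{none}&
\end{array}
\]
These subspaces have dimension at most two and contain the gains of every network solution.

Conversely, let a cost with nonzero pivots satisfy $\gamma_j\in\mathcal{A}_j$ for $j\le n$. Step $i$ supplies some $\xi_\nu\in\Sigma_\nu$, and step $i+1$ supplies some $a'_\nu$. The upper triangle of $G$ gives $D=D^0$ and $L=\Lambda'L^0$. Here $\Lambda'$ is $\Lambda(\xi)$ with the entries $(i+2,i+1)$ replaced by $\epsilon a'_\nu$. Thus $E=0$, and $G$ agrees with $-L^{-1}$ below the diagonal.

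Entry $(i+1,i)$ now gives $a'_\nu=a_\nu$. At a marked node, entry $(i+2,i)$ gives $b_\nu=a_\nu^2$. The entries $G_{li}=3\epsilon\lambda(\xi_\nu)$ and $G_{li'}=\epsilon\lambda'(\xi_{\nu'})$ give the edge equation. Also $s=Lh=0$. The cost is therefore $\theta(\xi)$ for a network solution $\xi$.

\emph{Step 4: the later gains are local.} The matrix $\bar V_1$ preserves each $\mathcal{U}_\nu$, and its restriction to that space depends only on $\xi_\nu$. A step of \eqref{local} at a node coordinate or at $n$ keeps this property. The first step of an edge couples two spaces, but the second removes the coupling. Indeed, if $\Pi$ is the orthogonal projection onto the edge plane, two applications of \eqref{bell} give
\[
z^\top\bar V_{j+2}z=c\|\Pi z\|^2+\min_{y=\Pi y}\big[\|y\|^2+(z+y)^\top\bar V_j(z+y)\big].
\]
This expression separates in the orthogonal basis $f,f'$ of the plane.

It follows that, at a node step, $g_j$ lies in $\mathcal{U}_\nu$ and depends only on $\xi_\nu$. At either step of an edge, it lies in $\mathcal{U}_\nu+\mathcal{U}_{\nu'}$ and depends only on $(\xi_\nu,\xi_{\nu'})$. At coordinate $n$ it is constant, and $\mathcal{A}_j$ is taken to be a point. Throughout, $h_j=0$.

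In case (ii), let $\mathcal{A}_j$ for the other $j>n$ be the subspace just named, with last entry zero. Its dimension is at most twelve, since $\dim\mathcal{U}_\nu\le6$.

In case (i), a variable node has two possible values and a clause node has three. The value of a clause node determines its neighbors. So $\gamma_j$ has at most three possible values, which can be computed by setting all other nodes to zero. Let $\mathcal{A}_j$ be their affine hull, of dimension at most two.

These choices exclude no network solution, and Lemma~\ref{lem4} supplies the data.
\end{proof}

\begin{cor}\label{cor2}
For the plant \eqref{plant} with $K=2n$, deciding whether $\mathcal{S}\ne\emptyset$ is NP-hard when all $\rank X_k\ge n-1$, and $\exists\mathbb{R}$-complete when all $\rank X_k\ge n-11$. Both statements also hold for $\mathcal{S}^\pm$, and when the target is known to be the origin.
\end{cor}
\begin{proof}
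Positive one-in-three satisfiability is NP-complete \cite{schaefer}. Solvability of equations $y=1$, $y+y'=y''$ and $yy'=1$ with all variables in $[\frac12,2]$ is $\exists\mathbb{R}$-complete \cite{aam}. Replace each range constraint by $(y-\frac12)(2-y)=\tilde y^2$ and apply Theorem~\ref{thm3}. For membership in $\exists\mathbb{R}$, quantify over the variables in \eqref{policy}--\eqref{ric}, writing $Q=C^\top C$ and $q=-Qd$ in the admissible case.
\end{proof}

\section{Example}
A single chain of length three shows the mechanism and can be checked by hand. Let $n=4$, $\epsilon=1$, $H^0=\diag(2,5,16,27)$ and $s=-te_1$. The first four lines $\mathcal{A}_j$ are
\begin{align*}
\gamma_1&=(1,-2\tau_1,0,0,-\tau_1),&\gamma_2&=(-\tau_2,4,-5\tau_2,0,-\tau_2),\\
\gamma_3&=(-\tau_3,-\tau_3,15,0,-\tau_3),&\gamma_4&=(\tau_4,0,0,26,\tau_4).
\end{align*}
Lemma~\ref{lem2} forces $\tau_4=0$ and $\tau_1=\tau_2=\tau_3\in\{0,1\}$. The resulting costs are $Q=\diag(1,3,11,11)$ with $d=0$, and
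\[
Q=\begin{bmatrix}1&-2&0&0\\-2&5&-3&0\\0&-3&14&5\\0&0&5&6\end{bmatrix}\succ0,\qquad
d=\frac15\begin{bmatrix}123\\59\\18\\-15\end{bmatrix}.
\]
Step 2 of the proof of Theorem~\ref{thm1} extends the data to any horizon. Four trajectories of arbitrary length, linearly independent at every time, are then explained by exactly these two costs and by none between them.

\section{Conclusions}
Persistent excitation marks a worst-case computational boundary for inverse LQT with process noise. For single-input plants, rank $n+1$ gives linear equations and rank $n$ gives an NP-hard problem. A bounded further loss of rank gives an $\exists\mathbb{R}$-complete problem. In bounds of the form \eqref{exponent}, the linear dependence on $\cond(\Omega)$ found in \cite{li} is optimal for efficient estimators unless $\mathrm{NP}=\mathrm{RP}$, although it is not statistically necessary.

The lower bounds choose the realized process noise adversarially, and Proposition~\ref{prop1} shows that exceptional realizations are needed for exact single-input data with $M=n$. The average-case complexity with far fewer trajectories remains open. So do $\exists\mathbb{R}$-hardness at rank exactly $n$ and hardness under the Laplacian structure studied in \cite{li}.

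\end{document}
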